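\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\dx}{\bar{\mathbf x}}
\newcommand{\dy}{\bar{\mathbf y}}

\begin{document}

\title{\LARGE\bf A Short Proof of Impulse-to-Peak Norm Duality\\ for Well-Posed Partial Integral Equations}
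\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-space system and its dual have the same impulse-to-peak (I2P) norm, and this symmetry leads to convex conditions for state-feedback design. Thomas, Shivakumar and Velni recently extended the symmetry to well-posed partial integral equations (PIEs), which represent a large class of linear partial differential equations (PDEs). However, the available arguments differentiate a pairing of the primal and dual states, and the state of a PIE need not be differentiable. In this work, we prove the theorem by evaluating one double integral in both orders. We assume only that the operators are bounded and that the PIE and its dual each have a locally integrable solution for every impulse. We also check that the known convex bounds on the I2P norm hold for such solutions, where the dual bounds require that dual solutions exist.
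\end{abstract}

\section{Introduction}

The impulse-to-peak (I2P) norm is the largest output that a unit impulse can produce, which makes it a useful measure of transient behavior. For ordinary differential equations, it can be bounded using linear matrix inequalities \cite{tokunaga}. Thomas, Shivakumar and Velni \cite{thomas} carried this method over to linear PDEs through the partial integral equation (PIE) representation \cite{extension}. Their main result \cite[Thm.~1]{thomas} is that a PIE and its dual have the same I2P norm when both are well-posed. Their controller synthesis conditions are derived from this equality.

Existing proofs of duality for PIEs start from the pairing $\ip{\dx(t-\tau)}{\cT\bx(\tau)}$ of a primal state $\bx$ with a time-reversed dual state $\dx$. Following Shivakumar, Das and Peet \cite{dual}, the proof in \cite{thomas} integrates by parts, and adds along the way the assumption that $\dx$ is differentiable. The shortest argument we know of is that of Braghini et al.\ \cite[Lem.~8]{braghini}, who apply the product rule to the pairing. They treat other norms, but their computation adapts at once to the I2P norm when the states are differentiable. Unfortunately, the dynamics provide derivatives only of $\cT\bx$ and $\cT^*\dx$, while the pairing contains just one $\cT$. Both routes therefore need a further limiting argument to reach general solutions, including those of the first two examples in \cite{thomas}. One could instead transpose Laplace transforms, but this needs a growth bound and the uniqueness theorem for the transform.

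To avoid these steps, we integrate $\ip{\dx(\sigma)}{\cA\bx(\tau)}$ over a triangle. The primal equation evaluates one iterated integral, the dual equation evaluates the other, and the theorem follows by comparing them. The underlying idea, to absorb the initial data into an integral equation and pair solutions by convolution, is classical. It appears in Gurtin \cite{gurtin} and, for operator equations, in Hlav\'a\v cek \cite{hlavacek}, and reciprocity by convolution goes back to Graffi's theorem in elastodynamics.

The duality theorem and the convex conditions below are due to \cite{thomas}. The \textit{contributions} of this work are: 1) a proof of the theorem by one application of Fubini's theorem, assuming only that locally integrable primal and dual solutions exist, and 2) a check that the convex conditions remain valid for these solutions, given dual solvability in the dual case. The proof in 1) is contained in Sec.~\ref{sec:proof} and uses nothing that follows it.

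\section{Notation and Preliminaries}

The state space is the real Hilbert space $X=\R^m\times L_2^n[a,b]$. States are written in bold, operators are calligraphic, and $\cA^*$ is the adjoint of $\cA$. A function on $\R_+=[0,\infty)$ is \emph{locally integrable} if it is Bochner integrable on every interval $[0,t]$. Vectors carry the Euclidean norm, and $\norm{z}_\infty=\esssup_{t\ge0}\norm{z(t)}$.

\subsection{The Class of Operators}

The parameters of a PIE are 4-PI operators, which are built from matrices, polynomial multipliers and integral operators with polynomial kernels \cite[Def.~1]{thomas}. We use only the fact that they are bounded. Throughout,
\[
\cT,\cA:X\to X,\quad \cB:\R^{n_w}\to X,\quad \cC:X\to\R^{n_z}
\]
are arbitrary bounded linear operators.

\subsection{The Class of Partial Integral Equations}

In \cite[Def.~5]{thomas}, the response of the PIE $G=G(\cT,\cA,\cB,\cC)$ to an impulse $v\in\R^{n_w}$ is defined by
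\begin{equation}\label{eq:diff}
\partial_t(\cT\bx)=\cA\bx,\quad (\cT\bx)(0)=\cB v,\quad z=\cC\bx .
\end{equation}
We use the integrated form of this equation, as is customary for differential-algebraic equations (compare \cite[Def.~2.2]{erbay}).

\begin{definition}\label{def:sol}
A \textbf{solution} of $G$ for the impulse $v$ is a pair $\{\bx,z\}$ such that $\bx:\R_+\to X$ is locally integrable and, for almost every $t\ge0$,
\begin{equation}\label{eq:primal}
\int_0^t\cA\bx(\tau)\,d\tau=\cT\bx(t)-\cB v,\quad z(t)=\cC\bx(t).
\end{equation}
We call $G$ \textbf{solvable} if it has a solution for every $v$.
\end{definition}

Every locally integrable classical or weak solution of Eq.~\eqref{eq:diff} satisfies Eq.~\eqref{eq:primal}, as one sees by pairing with a fixed vector and integrating.

The term ``well-posed'' is not defined in \cite{thomas}. We take it in the usual sense: solutions exist, are unique, and depend continuously on the data in $C([0,t];X)$ or $L_p([0,t];X)$ for each $t$. Of these requirements we keep only existence. Integrability in time is already implicit in the proof in \cite{thomas}, and is explicit in \cite[Def.~3]{dual}. The Appendix comments on solutions defined without it.

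\section{Duality in PIEs}

The dual is formed by taking adjoints and exchanging the input and output operators.

\begin{definition}[\cite{dual,thomas}]
The \textbf{dual} of $G$ is $\bar G=G(\cT^*,\cA^*,\cC^*,\cB^*)$. Its solutions $\{\dx,\bar z\}$ for an impulse $\bar v\in\R^{n_z}$ thus satisfy, for almost every $t\ge0$,
\begin{equation}\label{eq:dual}
\int_0^t\!\cA^*\dx(\sigma)\,d\sigma=\cT^*\dx(t)-\cC^*\bar v,\quad \bar z(t)=\cB^*\dx(t).
\end{equation}
\end{definition}

\subsection{Impulse-to-Peak Norm of a PIE}

The following definition applies to both $G$ and $\bar G$.

\begin{definition}[\cite{thomas}]
The \textbf{I2P norm} $\norm{G}_{ip}\in[0,\infty]$ is the supremum of $\norm{z}_\infty$ over all solutions $\{\bx,z\}$ of $G$ for impulses with $\norm{v}=1$.
\end{definition}

\subsection{Equality of the Primal and Dual Norms}\label{sec:proof}

We can now state and prove the main result.

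\begin{theorem}\label{thm:main}
If $\bar G$ is solvable, then $\norm{G}_{ip}\le\norm{\bar G}_{ip}$. If both $G$ and $\bar G$ are solvable, then
\[
\norm{G(\cT,\cA,\cB,\cC)}_{ip}=\norm{G(\cT^*,\cA^*,\cC^*,\cB^*)}_{ip}.
\]
\end{theorem}

\begin{proof}
Take solutions of Eqs.~\eqref{eq:primal} and \eqref{eq:dual} for unit vectors $v$ and $\bar v$. The function $\ip{\dx(\sigma)}{\cA\bx(\tau)}$ is dominated by $\norm{\cA}\norm{\dx(\sigma)}\norm{\bx(\tau)}$, so it is integrable on the triangle $\sigma,\tau\ge0$, $\sigma+\tau\le t$. Integrate it first in $\tau$ using Eq.~\eqref{eq:primal}, or first in $\sigma$ using Eq.~\eqref{eq:dual}. By Fubini's theorem,
\begin{multline}\label{eq:fubini}
\int_0^t\ip{\dx(\sigma)}{\cT\bx(t-\sigma)-\cB v}\,d\sigma\\
=\int_0^t\ip{\cT^*\dx(t-\tau)-\cC^*\bar v}{\bx(\tau)}\,d\tau .
\end{multline}
The terms containing $\cT$ cancel (put $\sigma=t-\tau$), leaving $\int_0^t\ip{\bar z}{v}=\int_0^t\ip{\bar v}{z}$ for every $t$. Hence
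\begin{equation}\label{eq:recip}
\ip{\bar v}{z(t)}=\ip{\bar z(t)}{v}\le\norm{\bar G}_{ip}\quad\text{for a.e. }t.
\end{equation}
Since $\bar G$ is solvable, we may let $\bar v$ run through a countable dense set of unit vectors, which gives $\norm{z}_\infty\le\norm{\bar G}_{ip}$. This is the first claim. The second follows because $G$ is the dual of $\bar G$.
\end{proof}

The proof handles one pair of solutions at a time. It therefore applies unchanged if the norms are defined over a narrower class, such as classical solutions, and both systems are solvable in that class. In particular, it proves \cite[Thm.~1]{thomas}, including the case of infinite norms.

Unlike the earlier arguments, it takes no derivative of a state or of a pairing of states, and it has no boundary terms. Uniqueness, continuity, growth bounds and the values $\bx(0)$ and $\dx(0)$ are never used.

\section{Linear PI Inequality Formulations}

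With duality in hand, we turn to the norm bounds of \cite[Thms.~2 and 3]{thomas}. Since Def.~\ref{def:sol} admits nonsmooth states, we verify that these bounds still apply. We use the storage function of \cite{thomas}, evaluated along a standard (Steklov) average of the state.

\begin{theorem}\label{thm:lpi}
Let $\gamma>0$ and let $\cQ:X\to X$ be bounded. Suppose that one of the following holds.

\noindent (i) $\cT^*\cQ=\cQ^*\cT$, $\;\cA^*\cQ+\cQ^*\cA\preceq0$, and
\[
\bmat{\gamma^2I&\cC\\ \cC^*&\cT^*\cQ}\succeq0,\qquad
\bmat{\cT^*\cQ&\cQ^*\cB\\ \cB^*\cQ&I}\succeq0 .
\]
(ii) $\bar G$ is solvable, and (i) holds with $(\cT^*,\cA^*,\cC^*,\cB^*)$ in place of $(\cT,\cA,\cB,\cC)$.

\noindent Then $\norm{G}_{ip}\le\gamma$.
\end{theorem}

\begin{proof}
Assume (i) and set $V(\by)=\ip{\cQ\by}{\cT\by}$. Testing the block inequalities on $(-\gamma^{-2}\cC\by,\by)$ and $(\by,-\cB^*\cQ\by)$ gives
\[
\norm{\cC\by}^2\le\gamma^2V(\by),\qquad \norm{\cB^*\cQ\by}^2\le V(\by).
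\]
Given a solution $\{\bx,z\}$ with $\norm{v}=1$ and a number $h>0$, put
\[
\by(t)=\frac1h\int_{\max(0,t-h)}^t\bx(\tau)\,d\tau,\qquad \delta_h=\frac1h\mathbf 1_{[0,h]} .
\]
Then $\by$ is locally absolutely continuous and $\by(0)=0$. Eq.~\eqref{eq:primal} gives $\cT\dot\by=\cA\by+\delta_h\cB v$ almost everywhere, so
\[
\tfrac{d}{dt}V(\by)=2\ip{\cQ\by}{\cA\by+\delta_h\cB v}\le2\delta_h\sqrt{V(\by)} .
\]
Thus $\frac{d}{dt}\sqrt{V(\by)+\epsilon}\le\delta_h$ for every $\epsilon>0$. Integrating and letting $\epsilon\to0$ gives $V(\by(t))\le1$, and so $\norm{\cC\by(t)}\le\gamma$. As $h\to0$, Lebesgue's differentiation theorem gives $\cC\by(t)\to z(t)$ for almost every $t$. Hence $\norm{z}_\infty\le\gamma$.

Under (ii), this argument shows that $\norm{\bar G}_{ip}\le\gamma$, and Thm.~\ref{thm:main} completes the proof.
\end{proof}

These are the conditions of \cite[Thm.~3]{thomas}. The conditions of \cite[Thm.~2(i)]{thomas} ask for $\cQ_0\succeq0$ with $\cB^*\cQ_0\cB\preceq I$, $\cA^*\cQ_0\cT+\cT^*\cQ_0\cA\preceq0$ and $\cC^*\cC\preceq\gamma^2\cT^*\cQ_0\cT$. They imply (i) for $\cQ=\cQ_0\cT$, because the second block operator then dominates $\bmat{\cT&\cB}^*\cQ_0\bmat{\cT&\cB}$. Their dual version follows in the same way.

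Solvability of $\bar G$ enters \cite{thomas} through the appeal to duality, and it cannot simply be deleted from (ii). For the scalars $\cT=\cA=\cB=\cQ=0$ and $\cC=1$, the inequalities in (ii) hold, yet every locally integrable function solves Eq.~\eqref{eq:primal}.

\subsection{State-feedback Controller Synthesis}

Suppose that a control $u$ adds $\cB_2u$ to the dynamics and $\cD u$ to the output, with $\cB_2$ and $\cD$ bounded. The feedback $u=\cK\bx$ produces the closed loop $G_{\cK}=G(\cT,\cA+\cB_2\cK,\cB,\cC+\cD\cK)$.

\begin{corollary}
Let $\gamma>0$ and bounded operators $\cQ,\cZ$ satisfy $\cT\cQ=\cQ^*\cT^*$ and
\begin{gather*}
(\cA\cQ+\cB_2\cZ)+(\cA\cQ+\cB_2\cZ)^*\preceq0,\\
\bmat{\gamma^2I&\cB^*\\ \cB&\cT\cQ}\succeq0,\quad
\bmat{\cT\cQ&(\cC\cQ+\cD\cZ)^*\\ \cC\cQ+\cD\cZ&I}\succeq0 .
\end{gather*}
If $\cK$ is bounded, $\cK\cQ=\cZ$, and the dual of $G_{\cK}$ is solvable, then $\norm{G_{\cK}}_{ip}\le\gamma$.
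\end{corollary}

\begin{proof}
Substituting $\cZ=\cK\cQ$ gives condition (ii) of Thm.~\ref{thm:lpi} for $G_{\cK}$.
\end{proof}

These are the inequalities of \cite[Cor.~1(ii)]{thomas}. A feasible pair $(\cQ_0,\cZ_0)$ for \cite[Cor.~1(i)]{thomas} gives the feasible pair $(\cQ_0\cT^*,\cZ_0\cT^*)$ here, with the same gain $\cK$.

\section{Examples}

We now solve the first two examples of \cite{thomas} explicitly. Both lack some of the regularity used in the earlier arguments, and Thm.~\ref{thm:main} applies to both directly. In each, $X=L_2[0,1]$, $\cA=I$, $\cC\bx=\int_0^1(\cT\bx)(s)\,ds$ and $v=\bar v=1$.

\begin{example}[Transport Equation]
Here $(\cT\bx)(s)=-\int_s^1\bx(\theta)\,d\theta$ and $\cB v=s-s^2$, so that $\cC^*\bar v=-s$. Substitution shows that Eqs.~\eqref{eq:primal} and \eqref{eq:dual} are solved by
\[
\bx(t,s)=(1-2s-2t)\mathbf 1_{\{s+t<1\}},\quad \dx(t,s)=\mathbf 1_{\{s>t\}} .
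\]
Both outputs equal $\int_{\min(t,1)}^1(s-s^2)\,ds$, so both norms are $1/6$. Each state has a moving jump. For $0\le t<t+h\le1$,
\begin{align*}
\norm{\dx(t+h)-\dx(t)}&=\sqrt h,\\
\norm{\bx(t+h)-\bx(t)}&\ge(1-2h)\sqrt h .
\end{align*}
Hence neither state is differentiable at any $t\in[0,1)$.
\end{example}

\begin{example}[Heat Equation]
Here $(\cT\bx)(s)=-\int_0^1\min(s,\theta)\bx(\theta)\,d\theta$ and $\cB v=s$. With $\mu_k=(k+\frac12)\pi$, we have $\cT=\cT^*$ and $\cT\sin(\mu_ks)=-\mu_k^{-2}\sin(\mu_ks)$. Expanding in this basis gives
\begin{align*}
\bx(t,s)&=-2\sum_{k\ge0}(-1)^ke^{-\mu_k^2t}\sin(\mu_ks),\\
\dx(t,s)&=2\sum_{k\ge0}\mu_k^{-1}e^{-\mu_k^2t}\sin(\mu_ks).
\end{align*}
Both outputs equal $2\sum_k(-1)^k\mu_k^{-3}e^{-\mu_k^2t}$, which decreases from $1/2$ to $0$. As $t\to0$, $\norm{\bx(t)}$ grows like $t^{-1/4}$, so $\bx$ is unbounded but locally integrable. Moreover, every function in the range of $\cT$ has zero slope at $s=1$, so no element $\bx(0)\in X$ satisfies $\cT\bx(0)=\cB v$.
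\end{example}

\section{Conclusion}

We showed that I2P norm duality for PIEs follows from a single exchange of the order of integration. The argument requires only bounded operators and the existence of locally integrable primal and dual solutions. The analysis and synthesis conditions of \cite{thomas} hold for the same class of solutions, provided the dual system is solvable whenever a dual condition is used.

\section{Appendix}
\subsection{Other Notions of Solution}

In \cite[Def.~3]{braghini}, solutions are defined pointwise, with no mention of integrability. We record two settings outside Def.~\ref{def:sol} in which the same computation gives $\ip{\bar v}{z}=\ip{\bar z}{v}$ almost everywhere. Equality of the norms then follows as before, when such solutions exist for all impulses. Neither setting is needed for Thm.~\ref{thm:main}.

First, suppose that Eqs.~\eqref{eq:primal} and \eqref{eq:dual} hold but only $\dx$ and $\cA\bx$ are locally integrable. These are the two factors integrated in \cite{thomas}. The integrand on the triangle is dominated by $\norm{\dx(\sigma)}\norm{\cA\bx(\tau)}$, so Eq.~\eqref{eq:fubini} still holds. Its terms containing $\cT$ are integrable, since Eq.~\eqref{eq:primal} makes $\cT\bx$ essentially bounded on $[0,t]$, and they cancel as before.

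Second, drop all integrability assumptions. Suppose instead that Eq.~\eqref{eq:diff} and its dual hold at every $t>0$, with the initial conditions attained as limits, and that $\lambda\cT-\cA$ has a bounded inverse for some real $\lambda$. Define
\[
\by(t)=(\lambda\cT-\cA)^{-1}\Bigl(\lambda\int_0^t\cT\bx(\tau)\,d\tau+\cB v-\cT\bx(t)\Bigr).
\]
Then $\by$ is continuous, $\by(0)=0$, and $\dot\by=\bx$ for $t>0$. The function $\cT\bx-\cA\by$ has zero derivative, so it equals $\cB v$. Integrating gives $\int_0^t\cA\by=\cT\by(t)-t\cB v$. Define $\dy$ from the dual in the same way. The computation in Eq.~\eqref{eq:fubini}, applied to $\by$ and $\dy$, yields
\[
\int_0^t(t-\tau)\bigl(\ip{\cB^*\dy(\tau)}{v}-\ip{\bar v}{\cC\by(\tau)}\bigr)\,d\tau=0 .
\]
Differentiating three times gives $\ip{\bar z(t)}{v}=\ip{\bar v}{z(t)}$ for all $t>0$.

\end{document}
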